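# A Short Proof of Convergence for Langevin MCMC on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Zhang and Sra proved that geometric Langevin MCMC with stepsize $\delta$ tracks the Langevin diffusion to within $\tilde O(\delta^{1/2})$ in 1-Wasserstein distance, provided the sectional curvature is bounded and the drift is Lipschitz and dissipative at long range. We give a short proof of this theorem. The main step is to weight the Gaussian increment by the signed Jacobian of the exponential map. A single integration by parts in the tangent space then bounds the one-step error by $O(\delta^{3/2})$ for Lipschitz test functions. A maximum principle and a second moment bound finish the argument, and no coupling of paths is constructed. The proof also removes the logarithmic factors and the hypothesis on the derivative of the curvature tensor.

## 1 Introduction

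Let $(M,g)$ be a complete, connected, $d$-dimensional Riemannian manifold without boundary, and let $\beta$ be a vector field on $M$. We consider the *geometric SDE*

$$dy(t)=\beta(y(t))\,dt+dB^g_t, \tag{1.1}$$

that is, the diffusion with generator $\mathcal L=\frac12\Delta+\langle\beta,\nabla\rangle$. Its *geometric Euler–Maruyama* discretization is

$$x_{k+1}=\operatorname{Exp}_{x_k}\big(\delta\beta(x_k)+\sqrt\delta\,\zeta_k\big), \tag{1.2}$$

where, given the past, $\zeta_k$ is a standard Gaussian vector in $T_{x_k}M$. For $\beta=-\frac12\nabla h$, the Gibbs distribution $d\pi^*=e^{-h}d\mathrm{vol}_g$ is invariant for (1.1), and (1.2) is the Langevin MCMC sampler. The main theorem of Cheng, Zhang and Sra (2022, Theorem 1), henceforth CZS, bounds the distance between the laws of $x_K$ and $y(K\delta)$. It yields an iteration complexity of $\tilde O(\varepsilon^{-2})$.

### Motivation for a different proof

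The constants in that theorem involve neither the injectivity radius nor any derivative of the curvature. The usual expansions in a chart or an embedding do not give such constants. CZS obtain them by rebuilding (1.1) as a limit of dyadically refined random walks with coupled frames. Their conclusion, however, concerns only two laws at one time. It can therefore be checked on Lipschitz test functions, and this turns out to require much less.

## 2 Overview of the Contributions

**The main contribution** is a direct proof of the one-step error bound (Lemma 1). It rests on the identity (A.3), which follows from the product rule and the classical Piola identity. It replaces the dyadic construction of CZS, together with the almost sure limit, the truncation of the drift and the triangle distortion estimates. The identity holds on the whole tangent space, so conjugate points and the cut locus need no separate treatment.

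Its ingredients are old. A Gaussian density against Riemannian volume is the starting point of the heat kernel parametrix (Minakshisundaram and Pleijel, 1949). For the Piola identity on manifolds, see Kupferman and Shachar (2018). We do not know of an earlier use of their combination to analyze (1.2).

Summing local errors along the backward Kolmogorov equation is also classical (Talay and Tubaro, 1990). The closest work in method is Bharath et al. (2025), who obtain weak order one in this way. They treat smooth test functions on compact manifolds and do not track the constants. Zhan and Sugiyama (2026) prove pathwise order $1/2$ under bounds on an embedding of $M$, with constants that grow with the time horizon. Neither result implies the theorem of CZS.

**The second contribution** is a complete proof of that theorem (Theorem 1). We keep the plan of CZS, which combines a local error with contraction of the diffusion, and we shorten the two remaining inputs.

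* Contraction (Lemma 3) follows from the two-point maximum principle, as in Andrews and Clutterbuck (2013) and Porretta and Priola (2013). This is the analytic form of the coupling of Kendall (1986) and Cranston (1991). The use of a concave function of the distance comes from Chen and Wang (1997) and Eberle (2016). The method is not new, but it avoids discretizing a coupling and smoothing the concave function.
* Lemma 1 holds at every starting point, so a second moment bound (Lemma 4) replaces the sub-Gaussian maximal inequalities of CZS. Its proof borrows their split into near and far starting points.

We do not reprove the mean-square one-step bound of CZS or their separate theorem on stochastic gradients. We also do not optimize the degrees of the polynomials, which their main theorem leaves unspecified.

## 3 Preliminaries: Assumptions, Notation and Standard Facts

We write $\rho$ for the Riemannian distance, $R$ for the curvature tensor and $\Gamma$ for parallel transport. Geodesics are parametrized by $[0,1]$. The four assumptions are those of CZS.

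**Assumption 1.** $\operatorname{Ric}\ge -L_{\rm Ric}\,g$ for some $L_{\rm Ric}\in\mathbb R$.

**Assumption 2.** There are $m>0$, $q\in\mathbb R$ and $\mathcal R\ge0$ such that any $x,y$ are joined by some minimizing geodesic $\sigma$, from $x$ to $y$, along which

$$\langle\Gamma_y^x\beta(y)-\beta(x),\sigma'(0)\rangle\le\begin{cases}q\,\rho(x,y)^2&\text{if }\rho(x,y)<\mathcal R,\\-m\,\rho(x,y)^2&\text{if }\rho(x,y)\ge\mathcal R.\end{cases}$$

**Assumption 3.** $\|\nabla_v\beta\|\le L_\beta'\|v\|$ for every tangent vector $v$.

**Assumption 4.** All sectional curvatures lie in $[-L_R,L_R]$.

CZS display one side of Assumption 4 and use both sides in their Jacobi field estimates. As in their theorem, we assume throughout that

$$\mu:=m-L_{\rm Ric}/2>0,\qquad \ell:=q+L_{\rm Ric}/2\ge0,\qquad \beta(x^*)=0\ \text{ for some }x^*\in M.$$

Put $H=2+d+L_\beta'+L_R+\mathcal R+1/\mu$. The letter $C$ denotes a positive quantity bounded by an absolute power of $H$, and it may change between occurrences. We write $a\lesssim b$ for $a\le Cb$. We call $\delta$ *small* if $\delta\le1/C$ for a suitable such $C$. This always includes

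$$\delta\le1,\qquad L_\beta'\delta\le1,\qquad 16d^2L_R\delta\le1.$$

Let $P_t$ be the semigroup of (1.1), and let $Q$ be the transition operator of (1.2).

### 3.1 Standard facts

**Duality.** The distance $W_1$ between two laws is the minimum of $\mathbb E\rho(X,Y)$ over their couplings. It equals the supremum of $\mathbb E\varphi(X)-\mathbb E\varphi(Y)$ over bounded 1-Lipschitz $\varphi$ (Villani, 2003, Theorems 1.3 and 1.14).

**Backward equation.** The diffusion does not explode, by Lemma 5 below. For bounded continuous $\varphi$, the function $u(t,x)=P_t\varphi(x)$ is then bounded and continuous on $[0,\infty)\times M$. For $t>0$ it is $C^{1,2}$ and solves $\partial_tu=\mathcal Lu$ (see Friedman, 1964; Hsu, 2002). We need no quantitative regularity estimate.

**Variation of energy** (Petersen, 2006). Let $\sigma$ be a minimizing geodesic of length $r$ from $x$ to $y$, and let $W$ be a smooth vector field along it. The curve $s\mapsto\operatorname{Exp}_{\sigma(s)}(\tau W(s))$ has energy, meaning integrated squared speed,

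$$r^2+2\tau\big[\langle\sigma',W\rangle\big]_0^1+\tau^2\int_0^1\big(\|W'\|^2-\langle R(W,\sigma')\sigma',W\rangle\big)\,ds+o(\tau^2). \tag{3.1}$$

This energy is at least the squared distance between the endpoints of the curve.

**Hessian comparison.** An *upper support* of a function at $x$ is a $C^2$ function that dominates it near $x$ and equals it at $x$. For every $\sigma$ as above, $\rho(\cdot,y)^2$ has an upper support $\psi$ at $x$ with

$$\nabla\psi(x)=-2\sigma'(0),\qquad \nabla^2\psi(x)\le2\big(1+\sqrt{L_R}\,r\big)\,g. \tag{3.2}$$

To see this, put $a=\sqrt{L_R}\,r$ and take $W$ in (3.1) to be a parallel field times $\sinh(a(1-s))/\sinh a$, or times $1-s$ if $a=0$. The integral is then at most $a\coth a\,\|W(0)\|^2\le(1+a)\|W(0)\|^2$. In particular, (3.2) is valid on the cut locus.

## 4 The Discretization Error for Lipschitz Test Functions

**Lemma 1 (One-step error).** *Let $\delta$ be small. Let $\varphi$ be bounded, and suppose that $P_s\varphi$ is $N$-Lipschitz for all $s\in[0,\delta]$. Then for every $x\in M$,*

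$$|Q\varphi(x)-P_\delta\varphi(x)|\lesssim N\delta^{3/2}\big(1+\|\beta(x)\|^2\big).$$

### Proof idea for Lemma 1

Let $v_s=s\beta(x)+\sqrt s\,\xi$, with $\xi$ standard Gaussian in $T_xM$. As $s$ runs from $0$ to $\delta$, the quantity $\mathbb E[P_{\delta-s}\varphi(\operatorname{Exp}_xv_s)]$ moves from $P_\delta\varphi(x)$ to $Q\varphi(x)$. Its derivative contains $\Delta P_{\delta-s}\varphi$, which we want to integrate by parts because only the gradient is controlled. Doing so directly would differentiate the Jacobian $J$ of $\operatorname{Exp}_x$, and hence the curvature.

We therefore insert the factor $J(v_s)$ into the expectation. The Laplacian times $J$ is an exact Euclidean divergence, so the derivative falls on the Gaussian alone. The insertion is cheap: at the scale of one step, $J-1$ has order $\delta$ and $\varphi$ oscillates by order $N\sqrt\delta$.

### Details of the Jacobian weight

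For $v\in T_xM$, let $\Gamma_v$ be parallel transport along $t\mapsto\operatorname{Exp}_x(tv)$, whether or not this geodesic minimizes. Define

$$D(v)=\Gamma_v^{-1}\circ(d\operatorname{Exp}_x)_v:T_xM\to T_xM,\qquad J(v)=\det D(v).$$

Let $\operatorname{adj}D$ be the adjugate of $D$. These are smooth on all of $T_xM$, and $J$ may vanish or be negative. For a vector field $X$ on $M$, put $\tilde X(v)=\Gamma_v^{-1}X(\operatorname{Exp}_xv)$.

**Lemma 2.** *Every $C^1$ vector field $X$ satisfies the Piola identity*

$$J\cdot(\operatorname{div}_gX)\circ\operatorname{Exp}_x=\operatorname{div}\big((\operatorname{adj}D)\tilde X\big), \tag{4.1}$$

*where the divergence on the right is Euclidean. Moreover, in operator norm,*

$$\max\big\{\|D-I\|,\ \|\operatorname{adj}D-I\|,\ |J-1|\big\}\le e^{dL_R\|v\|^2}-1. \tag{4.2}$$

Both lemmas are proved in Appendix A.

## 5 Convergence of Langevin MCMC

Define

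$$A=e^{1/2+\ell\mathcal R^2/4},\qquad \lambda=A^{-1}\min\{\mu,\,2/\mathcal R^2\}$$

if $\mathcal R>0$. If $\mathcal R=0$, put $A=1$ and $\lambda=\mu$.

**Theorem 1 (Convergence of Langevin MCMC).** *Suppose that Assumptions 1–4 hold with $\mu>0$ and $\ell\ge0$, and that $\beta(x^*)=0$. Let $y(t)$ solve (1.1), and let $x_k$ follow (1.2) with $\rho(x_0,x^*)\le2\mathcal R$. There is $C_0=\mathrm{poly}(L_\beta',d,L_R,\mathcal R,1/\mu)$ such that, for all $\delta\le1/C_0$ and all $K$, some coupling of $x_K$ and $y(K\delta)$ satisfies*

$$\mathbb E\rho(y(K\delta),x_K)\le Ae^{-\lambda K\delta}\,\mathbb E\rho(y(0),x_0)+C_0\,e^{\ell\mathcal R^2/2}\sqrt\delta. \tag{5.1}$$

### Discussion of Theorem 1

**Comparison with CZS.** Their printed upper bound is

$$e^{\ell\mathcal R^2/2}e^{-\alpha K\delta}\,\mathbb E\rho(y(0),x_0)+e^{\ell\mathcal R^2}\tilde O(\sqrt\delta),\qquad \alpha=\min\Big\{\frac\mu{16},\frac1{2\mathcal R^2}\Big\}e^{-\ell\mathcal R^2/2}. \tag{5.2}$$

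Here $\tilde O$ hides a polynomial in the same parameters and in $\log K$ and $\log(1/\delta)$. Their proof ends by using a lower bound $f(r)\ge\frac12e^{-\ell\mathcal R^2/2}r$, so the first term should carry a factor $2$, which the statement omits.

Since $\lambda\ge\alpha$ and $A\le2e^{\ell\mathcal R^2/2}$, Theorem 1 implies (5.2) with this factor restored. It implies (5.2) exactly as printed when $\mathcal R=0$ or $\ell\mathcal R^2\ge2$. It also halves the exponents in $\ell\mathcal R^2$, makes the stepsize condition independent of $K$, and assumes nothing about $\nabla R$.

**Some constant factor is necessary.** On $\mathbb R/2\pi\mathbb Z$, take $\beta=0$, $q=L_{\rm Ric}=0$, $m=1$, $\mathcal R=4$, $x_0=0$ and $y(0)=1$. Letting $\delta\to0$ with $K\delta=t$ in (5.2) would give $P_t\varphi(1)-P_t\varphi(0)\le e^{-t/32}$ for all 1-Lipschitz $\varphi$. Choose a smooth such $\varphi$ with $\varphi(\theta)=\theta$ near $[0,1]$. The left side is then $1+o(t)$ as $t\to0$, a contradiction.

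**Sampling from $\pi^*$.** Take $\beta=-\frac12\nabla h$ and $y(0)\sim\pi^*$. By (5.1), a stepsize of order $\varepsilon^2$ and $K$ of order $\varepsilon^{-2}\log(1/\varepsilon)$ give $W_1(\operatorname{Law}(x_K),\pi^*)\le\varepsilon$.

The initial distance here is at most $C$. Indeed, let $\varphi=\min\{\rho(\cdot,x^*),n\}$. Theorem 1 with both processes started at $x^*$ and $\delta\to0$, together with Lemma 4 below, gives $P_t\varphi(x^*)\le C$. Lemma 3 and invariance give $P_t\varphi(x^*)\to\int\varphi\,d\pi^*$ as $t\to\infty$. Now let $n\to\infty$.

### 5.1 Proof of Theorem 1

We need two further lemmas, proved in Appendices B and C.

**Lemma 3 (Contraction).** *If $\varphi$ is bounded and 1-Lipschitz, then $P_t\varphi$ is $Ae^{-\lambda t}$-Lipschitz.*

**Lemma 4 (Second moment).** *If $\delta$ is small and $\rho(x_0,x^*)\le2\mathcal R$, then $\sup_k\mathbb E\rho(x_k,x^*)^2\le C$.*

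Let $\varphi$ be bounded and 1-Lipschitz, and put $\varphi_j=P_{j\delta}\varphi$. The Markov property gives the telescoping sum

$$\mathbb E\varphi(x_K)-\mathbb E\varphi_K(x_0)=\sum_{j=0}^{K-1}\mathbb E\big[(Q\varphi_j-P_\delta\varphi_j)(x_{K-1-j})\big].$$

By Lemma 3, we may apply Lemma 1 to $\varphi_j$ with $N=Ae^{-\lambda j\delta}$. By Lemma 4 and $\|\beta\|\le L_\beta'\rho(\cdot,x^*)$, we have $\mathbb E\|\beta(x_k)\|^2\le C$. The sum is therefore at most

$$CA\delta^{3/2}\sum_{j\ge0}e^{-\lambda j\delta}\le CA\sqrt\delta\,\big(\delta+\lambda^{-1}\big)\lesssim A^2\sqrt\delta\lesssim e^{\ell\mathcal R^2/2}\sqrt\delta.$$

Lemma 3 also gives

$$\mathbb E\varphi_K(x_0)-\mathbb E\varphi(y(K\delta))=\mathbb E\big[\varphi_K(x_0)-\varphi_K(y(0))\big]\le Ae^{-\lambda K\delta}\,\mathbb E\rho(y(0),x_0).$$

Adding the two bounds and using duality proves (5.1). ∎

## Appendix A: Discretization Error

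Appendices A and B use Lemma 5 of Appendix C. The proof of that lemma uses none of the other lemmas.

### A.1 Proof of Lemma 2

The identity (4.1) is local in $v$. Orient $T_xM$, and orient $M$ near $\operatorname{Exp}_xv$ so that $\Gamma_v$ preserves orientation. By the definition of $J$ and Cramer's rule,

$$\operatorname{Exp}_x^*\mathrm{vol}_g=J\,dv,\qquad \operatorname{Exp}_x^*(\iota_X\mathrm{vol}_g)=\iota_{(\operatorname{adj}D)\tilde X}\,dv.$$

Take the exterior derivative of the second equation. It commutes with pullback, and $d(\iota_X\mathrm{vol}_g)=(\operatorname{div}_gX)\,\mathrm{vol}_g$. This gives (4.1).

For (4.2), write the Jacobi equation in a parallel frame. It says that $D=Y(1)$, where

$$Y(t)=tI-\int_0^t(t-s)\,R_s\,Y(s)\,ds.$$

Here $R_s$ is the symmetric Jacobi operator, and $\|R_s\|\le a:=L_R\|v\|^2$. Iterating the equation gives

$$\|D-I\|\le\sum_{k\ge1}\frac{a^k}{(2k+1)!}\le e^a-1.$$

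Hence $\|D^{\otimes k}-I\|\le(1+\|D-I\|)^k-1\le e^{ka}-1$. Under the Hodge isometry, the restrictions of $D^{\otimes k}$ to alternating tensors are $J$ for $k=d$ and $(\operatorname{adj}D)^{\mathsf T}$ for $k=d-1$. This proves (4.2). ∎

### A.2 Proof of Lemma 1

Put $b=\beta(x)$. Since $|\varphi-\varphi(x)|\le N\rho(x,\cdot)$, Lemma 5 gives

$$|P_s\varphi(z)-\varphi(x)|\lesssim N\big(\sqrt\delta+\delta\|b\|+\rho(x,z)\big)\qquad(0\le s\le\delta). \tag{A.1}$$

Also $|Q\varphi(x)-\varphi(x)|\le N(\sqrt{d\delta}+\delta\|b\|)$. If $\sqrt\delta\|b\|\ge1$, then $\sqrt\delta\le\delta\|b\|\le\delta^{3/2}\|b\|^2$, and these two bounds prove the lemma. From now on we assume $\sqrt\delta\|b\|\le1$.

**Step 1: An identity on the tangent space.** Let $\gamma(s,v)$ be the density of $\mathcal N(sb,sI)$ on $T_xM$, and put $\eta=(v-sb)/(2s)$. Direct differentiation gives

$$\nabla\gamma=-2\eta\gamma,\qquad \partial_s\gamma=-\operatorname{div}\big(\gamma(b+\eta)\big)=\Big(2\langle\eta,b+\eta\rangle-\frac d{2s}\Big)\gamma. \tag{A.2}$$

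Define

$$U(s,v)=P_{\delta-s}\varphi(\operatorname{Exp}_xv)-\varphi(x),\qquad p(s,v)=\Gamma_v^{-1}\nabla P_{\delta-s}\varphi(\operatorname{Exp}_xv).$$

For $0<s<\delta$ we have $\|p\|\le N$ and $\nabla U=D^{\mathsf T}p$. The backward equation and (4.1), with $X=\nabla P_{\delta-s}\varphi$, give

$$J\,\partial_sU=-\tfrac12\operatorname{div}\big((\operatorname{adj}D)p\big)-J\langle\tilde\beta,p\rangle.$$

By the product rule and (A.2),

$$\partial_s(UJ\gamma)+\operatorname{div}\Big(\tfrac12\gamma\,(\operatorname{adj}D)p+U\gamma\,(b+\eta)\Big)=\gamma\,\mathcal E, \tag{A.3}$$

where

$$\mathcal E=U(J-1)\,\partial_s\log\gamma+\big\langle p,\ (D-JI)b+J(b-\tilde\beta)\big\rangle+\big\langle\eta,\ (D^{\mathsf T}-\operatorname{adj}D)p\big\rangle.$$

**Step 2: Bounding $\mathcal E$.** Write $v=sb+\sqrt s\,\xi$ and $Z=1+\|\xi\|$, so that $\|v\|\le\sqrt s\,Z$. From (A.1), (A.2) and Assumption 3,

$$|U|\lesssim N\sqrt\delta\,Z,\qquad \|b\|+\|\eta\|\le\frac Z{\sqrt s},\qquad |\partial_s\log\gamma|\lesssim\frac{Z^2}s,\qquad \|b-\tilde\beta\|\lesssim\sqrt s\,Z.$$

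Since $16d^2L_R\delta\le1$, the right side of (4.2) is at most $CsZ^2e^{Z^2/(16d)}$, and $|J|\le e^{Z^2/(16d)}$. Therefore

$$|\mathcal E|\lesssim N\sqrt\delta\,Z^5e^{Z^2/(16d)},\qquad |U(J-1)|\lesssim N\delta^{3/2}Z^3e^{Z^2/(16d)}. \tag{A.4}$$

Under $\gamma(s,v)\,dv$, the vector $\xi$ is standard Gaussian. We have $\mathbb EZ^{10}\le C$ and

$$\mathbb Ee^{Z^2/(8d)}\le e^{1/4}\Big(1-\frac1{2d}\Big)^{-d/2}\le2.$$

By Cauchy–Schwarz, $\mathbb E[Z^5e^{Z^2/(16d)}]\le C$.

**Step 3: Integrating.** Let

$$F(s)=\mathbb E\big[(UJ)(s,\,sb+\sqrt s\,\xi)\big],$$

which equals $\int UJ\gamma\,dv$ for $s>0$. By dominated convergence, $F$ is continuous on $[0,\delta]$.

Fix $0<s_1<s_2<\delta$, and let $\chi$ be a smooth compactly supported function equal to $1$ near $0$. Integrate (A.3) against $\chi(v/n)$ over $[s_1,s_2]\times T_xM$. By the bounds in Step 2, the field inside the divergence is integrable on this set, so the divergence term contributes $O(1/n)$. Letting $n\to\infty$, and then $s_1\to0$ and $s_2\to\delta$, we obtain

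$$|F(\delta)-F(0)|\le\int_0^\delta\!\!\int|\mathcal E|\,\gamma\,dv\,ds\lesssim N\delta^{3/2}.$$

The endpoint values are

$$F(0)=P_\delta\varphi(x)-\varphi(x),\qquad F(\delta)=Q\varphi(x)-\varphi(x)+\mathbb E[U(J-1)]\big|_{s=\delta}.$$

By (A.4), the last expectation is at most $CN\delta^{3/2}$ in absolute value. ∎

## Appendix B: Contraction via the Maximum Principle

**Proof of Lemma 3.**

**Step 1: A concave function of the distance.** Let $f(0)=0$, and let $f'(r)=A^{1-r^2/\mathcal R^2}$ for $r<\mathcal R$ and $f'(r)=1$ for $r\ge\mathcal R$. Then $f$ is $C^1$ and $r\le f(r)\le Ar$. Write $f''$ for the right derivative of $f'$. It satisfies $2f''=-(\ell+2/\mathcal R^2)\,rf'$ for $r<\mathcal R$, and it vanishes otherwise.

Put $\kappa(r)=\ell$ for $r<\mathcal R$ and $\kappa(r)=-\mu$ for $r\ge\mathcal R$. In both ranges,

$$2f''(r)+\kappa(r)\,rf'(r)\le-\lambda Ar\le-\lambda f(r). \tag{B.1}$$

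**Step 2: Doubling the variables.** Let $u(t,\cdot)=P_t\varphi$. Take $V$ and $c$ from Lemma 5, for any fixed center and any fixed small stepsize. For $\epsilon>0$, define

$$\Phi(t,x,y)=u(t,x)-u(t,y)-e^{-\lambda t}f(\rho(x,y))-\epsilon e^{2ct}\big(V(x)+V(y)\big).$$

It suffices to prove $\Phi\le0$, since we can then let $\epsilon\to0$ and use $f(r)\le Ar$.

Suppose that $\Phi$ takes a positive value on $[0,T]\times M\times M$. Since $u$ is bounded and $V$ has compact sublevel sets, $\Phi$ attains its maximum on this set at some $(t,x,y)$. Necessarily $t>0$, $r:=\rho(x,y)>0$, and $\partial_t\Phi\ge0$ there.

Let $\Psi_x$ and $\Psi_y$ be the upper supports of $V$ at $x$ and $y$ given by Lemma 5. Put

$$G_1=e^{\lambda t}\big(u(t,\cdot)-\epsilon e^{2ct}\Psi_x\big),\qquad G_2=e^{\lambda t}\big(-u(t,\cdot)-\epsilon e^{2ct}\Psi_y\big).$$

Then $G_1(x')+G_2(y')-f(\rho(x',y'))$ has a local maximum at $(x,y)$. Since $f$ is increasing, this remains true along any variation of the two points if we replace $\rho$ by an upper bound that is exact at $(x,y)$.

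**Step 3: Three variations.** Let $\sigma$ be the geodesic from $x$ to $y$ given by Assumption 2. Let $e_1=\sigma'/r,e_2,\dots,e_d$ be a parallel orthonormal frame along it, and write

$$h_i=\nabla^2G_1(x)[e_i,e_i]+\nabla^2G_2(y)[e_i,e_i].$$

* Move the endpoints in arbitrary directions. The first-order term of (3.1) gives $\nabla G_1(x)=-f'(r)e_1$ and $\nabla G_2(y)=f'(r)e_1$. By Assumption 2,
$$\langle\beta,\nabla G_1\rangle(x)+\langle\beta,\nabla G_2\rangle(y)\le\big(\kappa(r)-L_{\rm Ric}/2\big)\,rf'(r).$$
* Move each endpoint outward by $\tau>0$ along the extension of $\sigma$. The new distance is at most $r+2\tau$, so $h_1\le4f''(r)$.
* Move both endpoints in the direction $e_i$, for $i\ge2$. Formula (3.1) with $W=e_i$ gives
$$h_i\le-\frac{f'(r)}r\int_0^1\langle R(e_i,\sigma')\sigma',e_i\rangle\,ds.$$
By Assumption 1, $\sum_{i\ge2}h_i\le L_{\rm Ric}\,rf'(r)$.

Combining these bounds with (B.1),

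$$\mathcal LG_1(x)+\mathcal LG_2(y)\le2f''(r)+\kappa(r)\,rf'(r)\le-\lambda f(r).$$

Since $\mathcal L\Psi_x(x)\le cV(x)$ and $\mathcal L\Psi_y(y)\le cV(y)$, it follows that

$$\mathcal Lu(t,x)-\mathcal Lu(t,y)\le-\lambda e^{-\lambda t}f(r)+c\epsilon e^{2ct}\big(V(x)+V(y)\big).$$

The backward equation now gives $\partial_t\Phi\le-c\epsilon e^{2ct}(V(x)+V(y))<0$, a contradiction. ∎

## Appendix C: Moment Bounds

### C.1 The diffusion, under Lipschitz continuity

**Lemma 5.** *Fix $x\in M$ and a small $\delta$. Put*

$$a=\sqrt{d\delta}+\delta\|\beta(x)\|,\qquad V=\big(a^2+\rho(x,\cdot)^2\big)^{1/2},\qquad c=3/\delta.$$

*At every $z\in M$, the function $V$ has an upper support $\Psi$ with $\mathcal L\Psi(z)\le cV(z)$. The diffusion (1.1) does not explode, and $P_sV\le e^3V$ for $0\le s\le\delta$.*

**Proof.** Let $r=\rho(x,z)$, let $\psi$ be the upper support (3.2) of $\rho(x,\cdot)^2$ at $z$, and put $\Psi=(a^2+\psi)^{1/2}$. At $z$, concavity of the square root gives

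$$2V\,\mathcal L\Psi\le\mathcal L\psi\le d+d\sqrt{L_R}\,r+2r\|\beta(x)\|+2L_\beta'r^2\le(1+1+2+2)\frac{V^2}\delta.$$

The last step uses that $\sqrt{d\delta}$, $\delta\|\beta(x)\|$ and $r$ are each at most $V(z)$. This proves the first claim.

The rest is the usual Lyapunov argument. Let $\Omega$ be a smooth relatively compact domain with exit time $\tau$. By the Feynman–Kac formula,

$$w(t,z)=\mathbb E_z\big[e^{-c(t\wedge\tau)}V(y(t\wedge\tau))\big]$$

is the classical solution of $\partial_tw=\mathcal Lw-cw$ in $\Omega$ with initial and boundary values $V$. At a positive maximum of $w-V$ on $[0,T]\times\overline\Omega$ we would have

$$0\le\partial_tw\le\mathcal L\Psi-cw\le c(V-w)<0.$$

Hence $w\le V$. Now let $\Omega$ exhaust $M$. The bound $\mathbb P_z(\tau\le t)\inf_{\partial\Omega}V\le e^{ct}V(z)$ rules out explosion, and Fatou's lemma gives $P_tV\le e^{ct}V$. ∎

### C.2 The iterates, under dissipativity

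**Proof of Lemma 4.** Put $\nu=1/(2H)\le\mu/2$. Every $z$ is joined to $x^*$ by a minimizing geodesic $\sigma_z$, starting at $z$, with

$$\langle\beta(z),\sigma_z'(0)\rangle\ge\nu\rho(z,x^*)^2-C. \tag{C.1}$$

Indeed, Assumption 3 gives (C.1) whenever $\rho(z,x^*)\lesssim1$. If $m\ge\nu$, Assumption 2 covers all points with $\rho(z,x^*)\ge\mathcal R$. If $m<\nu$, then $\operatorname{Ric}\ge2(\mu-m)g\ge\mu g$, and the Bonnet–Myers theorem gives $\operatorname{diam}M\le\pi\sqrt{d/\mu}\lesssim1$.

Consider one step from a point $x$. Put

$$r=\rho(x,x^*),\qquad v=\delta\beta(x)+\sqrt\delta\,\zeta,\qquad z(t)=\operatorname{Exp}_x(tv),\qquad S(t)=\rho(z(t),x^*)^2.$$

Then $\|\beta(x)\|\le L_\beta'r$, and $|\sqrt{S(t)}-r|\le\|v\|$ on $[0,1]$. We claim that

$$\mathbb ES(1)\le\big(1-2\nu\delta+C\delta^{5/4}\big)r^2+C\delta(1+r). \tag{C.2}$$

**Case 1: $r\le\delta^{-3/4}$.** Let $B=\big(1+\sqrt{L_R}(r+\|v\|)\big)\|v\|^2$. By (3.2), $S(t)-Bt^2$ has at each point an upper support with nonpositive second derivative, so it is concave. Hence

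$$S(1)\le r^2-2\langle v,\sigma_x'(0)\rangle+B.$$

Since $\delta r\le1$, both $\mathbb E\|v\|^2$ and $\mathbb E\|v\|^3$ are at most $C(\delta+\delta^2r^2)$. Thus

$$\mathbb EB\lesssim(1+r)(\delta+\delta^2r^2)\lesssim\delta(1+r)+\delta^{5/4}r^2.$$

Together with $\mathbb Ev=\delta\beta(x)$ and (C.1), this gives (C.2).

**Case 2: $r>\delta^{-3/4}$.** The function $S$ is Lipschitz, and (3.2) gives $S'(t)=-2\langle z'(t),\sigma_{z(t)}'(0)\rangle$ for almost every $t$. We also have

$$\|z'(t)-\delta\beta(z(t))\|\le\sqrt\delta\|\zeta\|+\delta L_\beta'\|v\|,\qquad S(t)\ge r^2-2r\|v\|.$$

Applying (C.1) at $z(t)$ and integrating over $t$,

$$S(1)\le r^2-2\nu\delta\big(r^2-2r\|v\|\big)+C\delta+2\big(r+\|v\|\big)\big(\sqrt\delta\|\zeta\|+\delta L_\beta'\|v\|\big).$$

In this case $\sqrt\delta\le\delta^{5/4}r$ and $\mathbb E\|v\|^2\lesssim\delta^2r^2$. Taking expectations and using Cauchy–Schwarz gives (C.2).

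**Combining the cases.** For small $\delta$, the constant in (C.2) satisfies $C\delta^{1/4}\le\nu/2$. Also $Cr\le\nu r^2/2+C^2/(2\nu)$. Hence, with a new $C$,

$$\mathbb ES(1)\le(1-\nu\delta)r^2+C\delta.$$

Iterating gives $\mathbb E\rho(x_k,x^*)^2\le4\mathcal R^2+C/\nu\lesssim1$ for every $k$. ∎
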